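# Exact and asymptotic optimality of HYPER among pooling designs with few splits

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage group testing, each of $n$ specimens is split among at most $q$ of $m$ pools, and specimens that appear in no negative pool are retested. The HYPER method of Hong et al. forms the pools from a hypergraph factorization. Its expected number of tests has been bounded from above, but the bound is loose for $q\ge3$ and leaves open whether another design is better. Here we address both questions for independent positives and independent test errors. Suppose that $m\ge10^7q^5$ and that a pool of size $nq/m$ is free of positives with probability at least $1/2$. We prove an explicit lower bound for every design with at most $q$ splits. It is attained exactly when every combination of $q$ pools is used equally often, as in HYPER when $\binom mq$ divides $n$. For other multiples of $m/q$, HYPER with randomly ordered factors exceeds the bound on average by at most about one test per positive individual. For fixed $q$, noiseless tests and prevalence $p\to0$, we also determine the leading term of the optimal cost whenever $n^2p\to\infty$. HYPER attains it, while array and Kautz–Singleton designs lose a constant factor if $q\ge2$ and $np$ stays bounded.

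## Introduction

Pooling specimens before testing them saves tests when positives are rare. Dorfman<sup>1</sup> placed each specimen in one pool and retested the members of positive pools. Using several pools per specimen saves more, but each additional split costs material and labor. This leads to a concrete design problem: given $n$ individuals, $m$ pools and at most $q$ splits, which assignment needs the fewest tests on average?

Hong, Dey, Lin, Cleary and Dobriban<sup>2</sup> proposed HYPER as a practical answer. When $q$ divides $m$, Baranyai's theorem<sup>3</sup> divides the $q$-subsets of the pools into 1-factors, each of which partitions the pools. HYPER lists the subsets factor by factor and assigns them to individuals cyclically. The main theorem of Hong et al. (their Theorem 1, with a noisy version in Theorem 4) bounds the expected number of tests from above by considering two pools at a time. They also obtain a cost of about $3p^{2/3}$ tests per individual for $q=2$ and large batches. Their bound cannot go below order $p^{2/3}$ for any fixed $q$. They name its looseness, and that of the known lower bounds, as possible causes of a gap at low prevalence.

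The closest lower bounds are due to Mézard and Toninelli<sup>4</sup> and Aldridge<sup>5</sup>. These use positive correlation to treat an individual's pools as independent, and so depend on the design only through pool sizes. They are effective for very large batches, where the regular designs of Broder and Kumar<sup>6</sup> have almost no overlaps. In smaller batches overlaps are unavoidable and can dominate the cost. Knill<sup>7</sup>, Berger and Levenshtein<sup>8</sup>, and Levenshtein<sup>9</sup> gave bounds of a different kind, without a limit on splits. Such a limit has been studied asymptotically for nonadaptive and adaptive testing<sup>10;11</sup>.

A related extremal problem asks which distribution on sets minimizes the chance that one random set is covered by several others. Alon, Gilboa and Gueron<sup>12</sup> solved it exactly for one covering set, and Hunter et al.<sup>13</sup> bounded the general case on the exponential scale.

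We give a lower bound that accounts for overlaps of every order. It is not asymptotic, it allows noisy tests, and within its range of validity it is attained only by copies of the complete hypergraph. The proof extends the accounting of Mézard and Toninelli from single pools to all sets of pools. Its main new ingredient is a convexity property of the probability of being retested.

## Results

**The model:** Individuals are positive independently with probability $p\in(0,1)$, and we write $r=1-p$. A pool tests positive with probability $\beta$ if it contains a positive individual and with probability $\alpha<\beta$ otherwise, with independent errors. Everyone who is in no negative pool is retested. Let $T$ be the total number of tests, and let $k=nq/m$. We summarize the findings here, and give formal statements and proofs in Supplementary Methods.

**Exact optimality of the complete hypergraph:** Define

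$$
F=m+n\sum_{j=0}^q(-1)^j\binom qj\beta^{q-j}(\beta-\alpha)^j\,
r^{\,n\left[1-\binom{m-j}{q}/\binom mq\right]}. \tag{1}
$$

Inclusion–exclusion formulas of this kind are familiar from random pooling designs<sup>14</sup>. We show that this one bounds all designs. If $m\ge10^7q^5$ and $r^k\ge1/2$, then every design with at most $q$ splits has

$$
\mathbb ET\ge F,
$$

with equality exactly when each $q$-subset of pools is assigned to $n/\binom mq$ individuals (Theorem 1). The constant $1/2$ cannot be lowered uniformly in $q$.

Hence, in this range, when $q\mid m$ and $\binom mq\mid n$, HYPER is the unique optimal design up to relabeling individuals. Among designs with exactly $q$ splits it also has the best specificity. Indeed, if retests have the same error rates, the expected number of false positive calls is $\alpha(\mathbb ET-m-np\beta^q)$.

**Other batch sizes:** Suppose that $q\mid m$, that $m\ge q^3$, and that $n$ is any multiple of $m/q$. Take any factorization and order its factors uniformly at random. On average over the order, HYPER satisfies

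$$
\mathbb ET\le F+np\left(1+\frac{tq^5}{m}\right),\qquad t=-k\ln r \tag{2}
$$

(Theorem 5). Under the hypotheses of Theorem 1, no design with $m$ pools and at most $q$ splits can therefore save more than $(1+10^{-7})np$ tests over it.

**The optimal cost at low prevalence:** Now fix $q$, take noiseless tests, and optimize over $m$ as well. Let $\lambda=-n\ln r\sim np$, let $X$ be Poisson with mean $\lambda$, and put

$$
M_q(\lambda)=\mathbb E\,[qX(qX-1)\cdots(qX-q+1)].
$$

As $p\to0$ with $n^2p\to\infty$, the optimal expected number of tests is asymptotic to

$$
\left(1+\frac1q\right)\bigl(qnM_q(\lambda)\bigr)^{1/(q+1)}, \tag{3}
$$

and HYPER attains it (Theorem 6). For $np\to\infty$ this becomes $(q+1)np^{q/(q+1)}$, as the large-batch formulas<sup>4–6</sup> predict. For $q\ge2$ and bounded $np$ it is larger by a factor bounded away from one.

Call a design *layered* if its pools form $q$ classes and each individual is in exactly one pool of each class. Arrays, double pooling<sup>6</sup> and Kautz–Singleton designs<sup>15</sup> are layered. Theorem 6 gives the following leading-order costs per individual.

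| Splits | Optimum, attained by HYPER | Lower bound for layered designs |
|---|---|---|
| $q=2$ | $3p^{2/3}\left(1+\frac1{2\lambda}\right)^{1/3}$ | $3p^{2/3}\left(1+\frac1\lambda\right)^{1/3}$ |
| $q=3$ | $4p^{3/4}\left(1+\frac2\lambda+\frac2{9\lambda^2}\right)^{1/4}$ | $4p^{3/4}\left(1+\frac3\lambda+\frac1{\lambda^2}\right)^{1/4}$ |

As $\lambda\to0$, the ratio of the two costs tends to $(q^q/q!)^{1/(q+1)}$. This is an excess of about 26% for $q=2$ and 46% for $q=3$.

## Discussion

Hong et al. motivated the even use of pool combinations by consistency in the laboratory. In the range of Theorem 1, the same property characterizes the designs that attain the lower bound. Theorem 6 also gives a rigorous counterpart, in a simpler model, to the advantage over arrays and Kautz–Singleton designs seen in their simulations.

Several limitations remain. The condition $m\ge10^7q^5$ has not been optimized, and it excludes laboratory-sized designs. When $\binom mq$ does not divide $n$, we do not identify an exact minimizer. Bound (2) concerns a random order of the factors, so it shows that good orders exist but does not cover every prescribed order. Finally, the model omits dilution, and we do not compare with designs that use more than $q$ splits.

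## Supplementary Methods

### Designs and profiles

A design is a list $e_1,\dots,e_n$ of subsets of $[m]$, where $e_i$ is the set of pools containing individual $i$. Repeated sets and empty pools are allowed. Put

$$
N(U)=\#\{i:U\subseteq e_i\},\qquad \theta=-\ln r,\qquad \lambda=n\theta,\qquad \varepsilon=q/m.
$$

Let $H_v$ indicate that pool $v$ contains a positive individual. The probability that individual $i$ is retested is

$$
\mathbb E\prod_{v\in e_i}[\alpha+(\beta-\alpha)H_v]
=\sum_{S\subseteq e_i}\alpha^{|e_i|-|S|}(\beta-\alpha)^{|S|}\Pr(H_v=1\text{ for all }v\in S). \tag{4}
$$

**Profiles.** A *profile* on a finite set $Q$ is a vector $D=(D_U)_{\emptyset\ne U\subseteq Q}$ of the form $D_U=\sum_{V\supseteq U}w_V$ with all $w_V\ge0$. Profiles form a convex set. Given a profile, draw independent Poisson$(w_V)$ numbers of points with *trace* $V$. Let $Z$ be the set of elements of $Q$ lying in no trace, and write

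$$
\pi_U(D)=\Pr(Z=U),\qquad P(D)=\pi_\emptyset(D).
$$

We write $v$ for $\{v\}$ in subscripts and unions.

Give each individual a Poisson$(\theta)$ number of points, and call it positive if that number is nonzero. This shows that the last probability in (4) is $P(D)$ for the profile $D_U=\theta N(U)$ on $S$.

We use two standard facts. By the Mecke formula<sup>16</sup>, the expectation of a sum over points is obtained by adding a point of trace $A$ to the configuration, taking the expectation of its summand, and summing over $A$ with weight $w_A$. For ordered pairs of distinct points, one adds two points and uses weight $w_Aw_B$. By the Harris inequality<sup>17</sup>, increasing events of independent variables are positively correlated.

**The reference profile.** Let

$$
\nu_j=n\binom qj\Big/\binom mj,\qquad d_j=\theta\nu_j .
$$

Then $d_1=t$ and $d_{j+1}/d_j=(q-j)/(m-j)\in[1/m,\varepsilon]$ for $1\le j<q$. On any $s\le q$ pools, $d_U=d_{|U|}$ is the profile generated by a Poisson$(\lambda)$ number of independent uniform $q$-subsets of $[m]$. Denote its value of $P$ by $P_s$, with $P_0=1$. Expanding the product in (4) for this process, once in the $H_v$ and once in the $1-H_v$, gives

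$$
F=m+n\sum_{s=0}^q\binom qs\alpha^{q-s}(\beta-\alpha)^sP_s. \tag{5}
$$

### Exact optimality of the complete hypergraph

**Theorem 1.** *Let $n,q\ge1$, $m\ge10^7q^5$, $0\le\alpha<\beta\le1$ and $0<p<1$, and suppose that $(1-p)^{nq/m}\ge1/2$. Every design with $|e_i|\le q$ for all $i$ satisfies $\mathbb ET\ge F$. Equality holds if and only if every $q$-subset of $[m]$ occurs exactly $n/\binom mq$ times.*

We will bound each individual's retest probability below by an expression involving the reciprocals $1/N(U)$. These reciprocals have a simple total, since each set $U$ that is used contributes $1$. Three lemmas lead to this bound.

**Lemma 2** (Derivatives). *For nonempty $U,V\subseteq Q$,*

$$
\frac{\partial P}{\partial D_U}=\pi_U,\qquad
\frac{\partial^2P}{\partial D_U\partial D_V}=(-1)^{|U\cap V|}\pi_{U\cup V}.
$$

*In particular, $P(D')\le P(D)$ for profiles with $D'\le D$ coordinatewise.*

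*Proof of Lemma 2.* By inclusion–exclusion,

$$
\Pr(S\subseteq Z)=\exp\Big(\sum_{\emptyset\ne U\subseteq S}(-1)^{|U|}D_U\Big),\qquad
\pi_U=\sum_{S\supseteq U}(-1)^{|S|-|U|}\Pr(S\subseteq Z).
$$

Differentiate the formula for $\pi_\emptyset$. Monotonicity follows by integrating along the segment from $D'$ to $D$. □

**Convexity for profiles with small overlaps.** Fix $1\le|Q|\le q$ and $0<b\le0.8$, and set

$$
\eta=\frac1{200q^2},\qquad \gamma=0.9,\qquad \kappa=\max\{0,1-3qb\}.
$$

Call a nonnegative vector $D$ *tame* if $D_v\le b$ for all $v$, and $D_{U\cup v}\le\eta D_U$ for all nonempty $U$ and $v\notin U$. We repeatedly use $(1+\eta)^q-1\le2q\eta$.

**Lemma 3** (Convexity). *Every tame $D$ is a profile with $w_U\ge D_U/2$. On strictly positive tame profiles, $P(D)-\kappa D_Q$ is a convex function of the variables $D_U^{-\gamma}$.*

*Proof of Lemma 3.* Möbius inversion gives

$$
w_U=\sum_{V\supseteq U}(-1)^{|V\setminus U|}D_V\ge(1-2q\eta)D_U,
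$$

which proves the first claim.

For disjoint $A\ne\emptyset$ and $B$, let $\rho(A,B)$ be the total intensity of traces that contain $A$ and avoid $B$. A union bound gives $(1-q\eta)D_A\le\rho(A,B)\le D_A$.

The *private set* of a point consists of the elements covered by that point alone. At most $q$ points have a nonempty private set. Counting them on the event $Z=U$ by the Mecke formula gives $\sum_V\pi_{U\cup V}\rho(V,U)\le q\pi_U$, where $V$ ranges over nonempty subsets of $Q\setminus U$. Hence

$$
\sum_{\emptyset\ne V\subseteq Q\setminus U}\pi_{U\cup V}D_V\le2q\pi_U. \tag{6}
$$

In the variables $D_U^{-\gamma}$, tameness is a system of linear inequalities. Along a line in these variables, we can write $\dot D_U=D_Uh_U$ and $\ddot D_U=(1+\gamma)D_Uh_U^2$. With $A_U=\pi_UD_U$, Lemma 2 gives

$$
\ddot P=(1+\gamma)\sum_UA_Uh_U^2+\sum_{U,V}(-1)^{|U\cap V|}\pi_{U\cup V}D_UD_Vh_Uh_V. \tag{7}
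$$

We divide the last sum into three parts. We use the bound $|\sum c_{UV}h_Uh_V|\le\sum_Uh_U^2\sum_V|c_{UV}|$ for a symmetric matrix $(c_{UV})$.

*Disjoint pairs.* Sum $h_U$ over all points whose private set $U$ is neither empty nor $Q$. Square this sum and take its expectation on the event $Z=\emptyset$. The Mecke formula gives

$$
0\le\sum_{U\ne Q}A_Uh_U^2+\sum_{U\cap V=\emptyset}B_{UV}h_Uh_V,
$$

where

$$
B_{UV}=\sum_{R\subseteq Q\setminus(U\cup V)}\pi_{U\cup V\cup R}\,\rho(U\cup R,V)\,\rho(V\cup R,U).
$$

Here $R$ is the set of elements covered by both added points and by no other point. Separating the term $R=\emptyset$,

$$
|B_{UV}-\pi_{U\cup V}D_UD_V|\le2q\eta\,\pi_{U\cup V}D_UD_V+D_U\sum_{R\ne\emptyset}\eta^{|R|}\pi_{U\cup V\cup R}D_{V\cup R}.
$$

Sum over $V$, grouping the last terms by $V\cup R$. By (6), each of the two contributions is at most $4q^2\eta A_U$. So the disjoint pairs contribute at least $-(1+8q^2\eta)\sum_{U\ne Q}A_Uh_U^2$ to (7).

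*Intersecting pairs with a singleton.* The pair $U=V=\{v\}$ has absolute value at most $bA_vh_v^2$. For $U\supsetneq\{v\}$, use

$$
2A_UD_v|h_Uh_v|\le A_UD_v(h_U^2/q+qh_v^2).
$$

Tameness and (6) give $\sum_{U\supsetneq\{v\}}A_U\le2q\eta\pi_v$. These pairs therefore contribute at least

$$
-b\sum_UA_Uh_U^2-2q^2\eta\sum_vA_vh_v^2.
$$

*Intersecting pairs with $|U|,|V|\ge2$.* In the row indexed by $U$, the sets $V\subseteq U$ have total absolute coefficient at most $2q^2\eta bA_U$. For $V\not\subseteq U$, use $D_V\le\eta^{|V\cap U|}D_{V\setminus U}$ and (6) to obtain a total of at most $4q^2\eta A_U$. There are no such $V$ when $U=Q$.

Combining the three parts, $\ddot P\ge\sum_Uc_UA_Uh_U^2$, where $c_U=\gamma-b-14q^2\eta>0$ for $U\ne Q$ and $c_Q=1+\gamma-2b>0$. This settles the case $\kappa=0$. If $\kappa>0$, then $\pi_Q\ge1-qb$ gives

$$
c_Q\pi_Q\ge(1+\gamma)(1-2b)(1-qb)\ge(1+\gamma)\kappa,
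$$

so $\ddot P\ge\kappa\ddot D_Q$. □

**An inequality for arbitrary profiles.** A general design need not be tame, and some individuals may have fewer than $q$ pools. The next lemma covers both possibilities.

**Lemma 4** (Supporting inequality). *Let $m\ge10^7q^5$ and $1\le s=|Q|\le q$. Let $d_U=d_{|U|}$ be any vector with $0<t=d_1\le\ln2$ and $1/m\le d_{j+1}/d_j\le\varepsilon$ for $1\le j<s$. There are $\kappa\ge0$ and $\omega_1,\dots,\omega_s>0$ such that, for every $J\subseteq Q$ and every strictly positive profile $D$ on $J$,*

$$
P(D)\ge P(d)+\kappa d_s\left(\min\Big\{\frac{D_J}{d_s},2\Big\}-1\right)
+\sum_{\emptyset\ne U\subseteq Q}\omega_{|U|}-\sum_{\emptyset\ne U\subseteq J}\omega_{|U|}\frac{d_U}{D_U}. \tag{8}
$$

*For $J=\emptyset$, read $P(D)=1$ and $D_J=\infty$. The inequality is strict unless $J=Q$ and $D=d$.*

*Proof of Lemma 4.* Take $b=\min\{16t,0.8\}$, with $\kappa$ as above. Then $d$ is tame. Define

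$$
\omega_U=\pi_U(d)d_U\quad(U\ne Q),\qquad \omega_Q=(\pi_Q(d)-\kappa)d_s.
$$

These numbers are positive and depend only on $|U|$.

*Step 1: comparing the weights.* We claim that

$$
\omega_{U\cup v}\le2q\,\omega_U\qquad(U\ne\emptyset,\ v\notin U). \tag{9}
$$

All quantities in this step refer to $d$. Suppose first that $U\cup v\ne Q$. For nonempty $A\subseteq Q\setminus(U\cup v)$, put $f_A=\Pr(Z\setminus A=U\cup v)$. By the Mecke formula, $\sum_Aw_Af_A$ is the expected number of points on the event $Z=U\cup v$, so it is at least $\pi_{U\cup v}$.

Similarly, $\sum_Aw_{A\cup v}f_A$ is the probability that $Z=U$ and that $v$ is covered by exactly one point, whose trace is not $\{v\}$. This is at most $\pi_U$. Since $w_{A\cup v}\ge d_{A\cup v}/2\ge w_A/(2m)$, we get $\pi_{U\cup v}\le2m\pi_U$, and (9) follows.

If $U\cup v=Q$, then $\pi_U\ge w_v\pi_Q\ge t\pi_Q/2$. Thus

$$
\omega_Q\le(1-\kappa)\pi_Qd_s\le48qt\,\pi_Qd_s\le96q\varepsilon\,\omega_U\le2q\,\omega_U.
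$$

*Step 2: the case where $t<0.05$, or where $J=Q$ and all $D_v\le b$.* If $J\ne Q$, extend $D$ to $Q$ by adding $Q\setminus J$ to every trace and giving the trace $Q\setminus J$ intensity $2$. This does not increase $P$. Afterwards $D_U=D_{U\cap J}$ if $U$ meets $J$, and $D_U\ge2$ otherwise. In particular, $\min\{D_Q/d_s,2\}=\min\{D_J/d_s,2\}$.

Define a tame profile $D'\le D$ by

$$
D'_U=\min\Big\{b\eta^{|U|-1},\ \min_{\emptyset\ne V\subseteq U}\eta^{|U\setminus V|}D_V\Big\}. \tag{10}
$$

We need slightly more than $P(D)\ge P(D')$. Let $c=\min\{D_Q,b\}$ and let $\mathbf1$ be the all-ones vector. Then $D-c\mathbf1$ is a profile, and so is $D''=c\mathbf1+(D-c\mathbf1)'$. We have $D'\le D''\le D$, $D''_Q\ge c$ and $D''_v\le2b$. Hence $\pi_Q\ge e^{-2qb}\ge\kappa$ on the segment from $D'$ to $D''$, and Lemma 2 gives

$$
P(D)\ge P(D'')\ge P(D')+\kappa(c-D'_Q).
$$

If $\kappa>0$, then $b=16t\ge2d_s$, so $c\ge\min\{D_Q,2d_s\}$. Put

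$$
z_U=D_U/d_U,\qquad z'_U=D'_U/d_U,\qquad \psi(z)=(z^{-\gamma}-1)/\gamma.
$$

Bounding the convex function of Lemma 3 by its tangent plane at $d$, we obtain

$$
P(D)\ge P(d)+\kappa d_s(\min\{z_Q,2\}-1)-\sum_U\omega_U\psi(z'_U).
$$

Call $U$ *lowered* if $D'_U<D_U$. Every $U\not\subseteq J$ is lowered. It thus suffices to prove

$$
\sum_U\omega_U[\psi(z'_U)+1]\le\sum_{U\text{ not lowered}}\frac{\omega_U}{z_U}. \tag{11}
$$

We use three elementary facts:

- $\psi(z)+1\le1/z$, with equality only at $z=1$.
- $\psi(z)+1<0$ for $z\ge16$.
- $\psi(z)+1\le1/(2z)$ for $z\le3.2\cdot10^{-4}$, since then $z^{0.1}\le0.45$.

A lowered set with $z'_U\ge16$ contributes negatively to (11). Consider a lowered set with $z'_U<16$. Its minimum in (10) is attained at some $V\subsetneq U$. Indeed, if $t<0.05$, the first entry in (10) is at least $16d_U$. If all $D_v\le b$, that entry is at least the entry of any singleton. The set $V$ is not lowered, because $\eta^{|U\setminus V|}D_V=D'_U\le\eta^{|U\setminus V|}D'_V$.

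Let $\Lambda=\eta/\varepsilon\ge5\cdot10^4q^2$. Then $z'_U\ge\Lambda^{|U\setminus V|}z_V$, so $z_V\le16/\Lambda\le3.2\cdot10^{-4}$. Charge the contribution of $U$, which is at most $\omega_U/z'_U$, to $V$. By (9), the total charged to $V$ is at most

$$
\frac{\omega_V}{z_V}\left[(1+2q/\Lambda)^q-1\right]<\frac{\omega_V}{2z_V}.
$$

The contribution of $V$ itself is at most $\omega_V/(2z_V)$. The first fact handles all remaining sets, which proves (11). The inequality is strict if any set is lowered or any $z_U\ne1$.

*Step 3: the remaining case.* Now $t\ge0.05$, so $b=0.8$ and $\kappa=0$. Put $D_v=\infty$ for $v\notin J$. Then some $D_v$ exceeds $0.8$. Let

$$
x=1-e^{-t}\le\tfrac12,\qquad a=\frac t{e^t-1}\le1,\qquad \delta=16q^2\varepsilon\le\frac{1.6\cdot10^{-6}}{q^2}.
$$

For a profile whose singleton coordinates all equal $t$, the Harris inequality gives $\pi_U\le x^{-|U|}P$. Since $t/x^2\le(1+t)^2/t\le22.05$ and $q\varepsilon\le x$,

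$$
\sum_{|U|\ge2}d_Ux^{-|U|}\le\frac t{x^2}\,q^2\varepsilon\sum_{j\ge2}\frac1{j!}\le\delta.
$$

Hence $\sum_{|U|\ge2}\omega_U\le\delta P(d)$. Integrate the derivative of $\ln P$ along the segment to $d$ from the profile with only singleton traces, each of intensity $t$. This gives $x^s\le P(d)\le e^\delta x^s$.

The same bounds hold on $Q\setminus v$ with $s-1$ in place of $s$, and $\pi_v(d)$ is the difference of these two covering probabilities. So $\omega_1/(ax^s)$ lies between $1-3\delta$ and $1+3\delta$, and

$$
P(d)+\sum_U\omega_U\le(1+3\delta)x^s(1+sa). \tag{12}
$$

Define

$$
y(u)=\ln\frac{1-e^{-u}}x,\qquad g(u)=y(u)+a\Big(\frac tu-1\Big),\qquad Y=\sum_{v\in Q}y(D_v).
$$

The Harris inequality gives $P(D)\ge x^se^Y$. Therefore

$$
P(D)+\sum_{v\in J}\omega_1\frac t{D_v}\ge(1-3\delta)x^s(1+sa+G),
\qquad G=e^Y-1-Y+\sum_{v\in Q}g(D_v). \tag{13}
$$

To bound $G$, let $\varphi(u)=u^2/(e^u-1)$. Then $g(t)=y(t)=0$, and

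$$
\frac{dg}{dy}=1-\frac{\varphi(t)}{\varphi(u)},\qquad
\frac{d\ln\varphi}{dy}=\frac{2(e^u-1)}u-e^u=1-\sum_{j\ge2}\frac{(j-1)u^j}{(j+1)!}.
$$

The last expression decreases in $u$ and exceeds $1/2$ at $u=\ln2$. For $u\le t$, it follows that $dg/dy\le y/2$, and so $g\ge y^2/4$.

On $[t,\infty)$, the function $\varphi$ rises and then falls to zero, so $g$ rises and then falls. Its limit satisfies

$$
xg(\infty)=(1-x)\ln(1-x)-x\ln x.
$$

This function of $x$ is concave on $[0,1/2]$ and vanishes at both ends. Thus $g\ge0$ everywhere.

Some $y(D_v)$ is at least $\ln(2-2e^{-0.8})>0.09$. If $Y\ge0.04$, then $G\ge Y^2/2\ge0.0008$. Otherwise the negative values $y(D_v)$ sum to less than $-0.05$, and Cauchy–Schwarz gives $G\ge1/(1600q)$. In both cases

$$
(1-3\delta)G>12q\delta\ge6\delta(1+sa).
$$

So the right side of (13) exceeds the right side of (12), and (8) holds strictly. □

**Summing over individuals.**

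*Proof of Theorem 1.* Pad each $e_i$ to a $q$-set $\bar e_i$ using dummy labels outside $[m]$. For $J\subseteq e_i$, write $P[J]$ for the probability that every pool in $J$ contains a positive individual. Multiplying (4) by $\beta^{q-|e_i|}\le1$ shows that $i$ is retested with probability at least

$$
\sum_{S\subseteq\bar e_i}\alpha^{q-|S|}(\beta-\alpha)^{|S|}P[S\cap e_i].
$$

By (5), it is enough to prove that for each $1\le s\le q$,

$$
\sum_i\ \sum_{S\subseteq\bar e_i,\ |S|=s}P[S\cap e_i]\ge n\binom qsP_s. \tag{14}
$$

The hypothesis on $p$ says that $t\le\ln2$. Apply Lemma 4 to each pair $(i,S)$, with $Q=S$, $J=S\cap e_i$, $D_U=\theta N(U)$ and the reference profile. We show that the correction terms in (8) have a nonnegative sum.

For $1\le j\le s$, each $j$-set $U$ of pools lies in $N(U)\binom{q-j}{s-j}$ of the sets $S\cap e_i$. Hence

$$
\sum_{(i,S)}\ \sum_{U\subseteq S\cap e_i,\ |U|=j}\frac{\nu_j}{N(U)}
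\le\binom{q-j}{s-j}\binom mj\nu_j=n\binom qs\binom sj.
$$

So the terms involving $\omega_j$ have a nonnegative sum.

For the term involving $\kappa$, write $\nu=\nu_s$. There are $\nu\binom ms$ pairs $(i,S)$. Give a pair with $S\cap e_i=J$ the cost $\max\{0,2-N(J)/\nu\}$, or cost zero if $J$ is empty. Since $\min\{z,2\}-1=1-\max\{0,2-z\}$, we must show that the total cost is at most $\nu\binom ms$.

An $s$-set $U$ of pools with $N(U)=z\nu$ accounts for cost $\nu z\max\{0,2-z\}\le\nu$. Call $U$ *light* if $z\le1/2$. In that case its cost is at most $3\nu/4$.

A nonempty set $J$ of size $s-j$, with $j\ge1$, has nonzero cost only if $N(J)<2\nu$. Its total cost is then at most $4\nu\binom qj$. Moreover,

$$
\sum_{U\supseteq J,\ |U|=s}N(U)\le N(J)\binom qj<2\nu\binom qj,
$$

so fewer than $4\binom qj$ of these supersets are not light. The number of supersets is

$$
\binom{m-s+j}j\ge\binom qj\Big(\frac{m-q}q\Big)^j,
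$$

so at least half of them are light. Spread the cost of $J$ evenly over its light supersets. Each light set receives in total at most

$$
8\nu\sum_{j\ge1}\binom sj\Big(\frac q{m-q}\Big)^j\le\frac\nu4.
$$

Every $s$-set now carries cost at most $\nu$. This proves (14), and hence $\mathbb ET\ge F$.

Since $\beta>\alpha$, equality requires equality in (14) for $s=q$. By Lemma 4, every $e_i$ then has size $q$ and $N(e_i)=\nu_q=n/\binom mq$. So all $q$-sets occur equally often. Conversely, such a design has $N(U)=\nu_{|U|}$ for $1\le|U|\le q$, and (4) and (5) give $\mathbb ET=F$. □

**Sharpness of the constant $1/2$.** Take noiseless tests and any $t>\ln2$. Choose $q$ so that $t'=t(q-1)/q>\ln2$. Let $m\to\infty$, with $n$ divisible by both $\binom mq$ and $\binom m{q-1}$, and choose $p$ so that $r^k=e^{-t}$. Then $(F-m)/n\to(1-e^{-t})^q$. Using all $(q-1)$-sets equally often gives a retest probability tending to $(1-e^{-t'})^{q-1}$. This is smaller, because $u\ln(1-e^{-u})$ is increasing for $u>\ln2$.

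**Comparison with the earlier upper bound.** For $q\ge2$ and an integer $l\ge2$, the noiseless bound of Hong et al.<sup>2</sup> is at least

$$
m+n\,\mathbb E\frac{(B-l)(B-l+1)}{l(l-1)},\qquad B\sim\mathrm{Binomial}(q,r^k).
$$

The quadratic is nonnegative on the integers and vanishes at only two of them, both positive. For fixed $q$, the expectation is therefore at least a constant times $(1-r^k)^2$. As $m=nq/k$, their bound is at least of order $np^{2/3}$.

When $\binom mq\mid n$, their bound equals the displayed expression with $B$ the actual number of negative pools of an individual. For $q\ge3$ and $m\ge2q$, this number takes each of the values $1,2,3$ with positive probability. Their bound is then strict, so its stated equality case (C) should be restricted to $q\le2$. The exact value is $F$.

### HYPER for other batch sizes

**Theorem 5.** *Let $q\mid m$, $m\ge q^3$, $0\le\alpha<\beta\le1$ and $0<p<1$, and let $n$ be a multiple of $m/q$. Form HYPER from any factorization, with the factors in uniformly random order. Then the average of $\mathbb ET$ over the order satisfies (2).*

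*Proof of Theorem 5.* There are $L=\binom{m-1}{q-1}$ factors. Write $k=cL+k'$ with $0\le k'<L$. The design consists of $c$ complete cycles and a uniform sample of $k'$ distinct factors.

Label the individuals within each complete cycle by their pool sets, which are then not random. For an individual in the incomplete cycle, condition on its pool set. In either case, call this set $e$. The other individuals generate the profile $D_U=\theta(N(U)-1)$ on $e$.

For nonempty $U\subseteq e$, exactly $L_U=\binom{m-|U|}{q-|U|}$ factors have a member containing $U$. So $N(U)-1$ is a constant, at most $cL_U$, plus a hypergeometric variable. That variable has mean $k'L_U/L$ in the first case, and mean

$$
\frac{(k'-1)(L_U-1)}{L-1}\le\frac{k'L_U}L
$$

in the second. Its variance is at most its mean. Since $kL_U/L=\nu_{|U|}$, we obtain

$$
\mathbb ED_U\le d_U,\qquad \operatorname{Var}D_U\le\theta d_U.
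$$

Singleton coordinates are constant, since every pool has size $k$.

Restrict $D$ to a nonempty $S\subseteq e$ and expand $P$ about the profile $\mathbb ED$. By Lemma 2, $P(\mathbb ED)\le P_{|S|}$, and all second derivatives have absolute value at most one. Taylor's theorem and Minkowski's inequality give

$$
\mathbb EP(D)\le P_{|S|}+\frac\theta2\Big(\sum_{j\ge2}\binom qj\sqrt{t\varepsilon^{j-1}}\Big)^2
\le P_{|S|}+\theta tq^4\varepsilon,
$$

where we used $q\sqrt\varepsilon\le1$.

Including the individual itself, every pool of $S$ contains a positive with probability $p+r\,\mathbb EP(D)$. As $r\theta\le p$, this is at most $P_{|S|}+p(1+tq^5/m)$. Substitute into (4), whose coefficients sum to $\beta^q\le1$, and compare with (5). □

### The optimal cost at low prevalence

**Theorem 6.** *Fix $q\ge1$, take noiseless tests, and let $p\to0$ and $n^2p\to\infty$.*

*(a) The minimum of $\mathbb ET$ over all $m$ and all designs with at most $q$ splits is asymptotic to (3). HYPER with randomly ordered factors attains it with $m\sim m_*=(qnM_q(\lambda))^{1/(q+1)}$.*

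*(b) The asymptotic lower bound in (a) holds for every two-stage procedure that has at most $q$ splits in stage one and always identifies the positives exactly, whatever its decoder and stage-two pools.*

*(c) Every layered design with $q$ classes has $\mathbb ET\ge(1-o(1))(q+1)(n\,\mathbb EX^q)^{1/(q+1)}$, where $X\sim\mathrm{Poisson}(\lambda)$.*

*Proof of Theorem 6.* Implied constants may depend on $q$. Write $(y)_q=y(y-1)\cdots(y-q+1)$ and $M=M_q(\lambda)$. Since $X^q\le(qX)_q\le(qX)^q$, we have $M\asymp\lambda+\lambda^q$. Consequently $m_*\to\infty$, $\lambda=o(m_*)$ and $m_*=o(n)$.

(a) Let $W$ be the size of the union of $X$ independent uniform $q$-subsets of $[m]$. By symmetry, $P_q=\mathbb E(W)_q/(m)_q$. Counting pairwise intersections gives

$$
0\le\mathbb E[qX-W\mid X]\le\binom X2\frac{q^2}m.
$$

Also $0\le(qX)_q-(W)_q\le q(qX)^{q-1}(qX-W)$. Hence

$$
M-\mathbb E(W)_q=O(\mathbb EX^{q+1}/m)=O(M(1+\lambda)/m).
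$$

Uniformly for $m\ge m_*/3$, we therefore have

$$
F=m+(1+o(1))\frac{nM}{m^q},
$$

and Theorem 1 eventually applies throughout this range. The function $m+nM/m^q$ has minimum $(1+1/q)m_*$, which is (3).

If $m<m_*/3$, add empty pools until there are $\lceil m_*/3\rceil$. This leaves the retests unchanged, so their expected number is at least $(1-o(1))3^qm_*/q$. This exceeds (3), and the lower bound follows.

For the upper bound, round $m_*$ up to a multiple $m$ of $q$, and round $n$ up to a multiple $n'$ of $m/q$. Then $n'\sim n$. The function $M_q$ is a polynomial of degree $q$ with no constant term, so $\lambda M_q'(\lambda)=O(M)$. The rounding therefore changes $F$ by a factor $1+o(1)$. Apply Theorem 5, whose error term is $O(np)=o(m_*)$. Removing the last $n'-n$ individuals cannot increase the number of retests.

(b) We use a standard observation<sup>7;8</sup>. Let $A$ be the set of individuals in no negative pool. For each negative $i\in A$, both $A$ and $A\setminus\{i\}$ are consistent with stage one as sets of positives. Distinguishing them requires a stage-two pool that meets $A$ exactly in $\{i\}$. So no exact procedure can save more than one test per positive individual over retesting all of $A$. The expected saving is at most $np=o(m_*)$.

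(c) Apply Lemma 4 with $J=Q=e_i$ and the reference vector $d_j=\lambda\varepsilon^j$. This is permitted when $m\ge10^7q^5$ and $\lambda\varepsilon\le\ln2$.

In a layered design, a $j$-set with $N(U)>0$ has its pools in distinct classes. By Maclaurin's inequality, there are at most $\binom qj(m/q)^j$ such sets. Thus

$$
\sum_i\ \sum_{U\subseteq e_i,\ |U|=j}\frac{d_j}{\theta N(U)}\le n\binom qj.
$$

Together with $\min\{z,2\}-1\ge1-1/z$, this shows that the corrections in (8) have a nonnegative sum. So $\mathbb ET\ge m+nP(d)$.

This reference profile is generated by $X$ points, each covering each element independently with probability $\varepsilon$. Therefore

$$
P(d)=\mathbb E\big[(1-(1-\varepsilon)^X)^q\big]
=\frac{q^q\,\mathbb EX^q}{m^q}\left(1-O\Big(\frac{1+\lambda}m\Big)\right).
$$

Adding empty pools preserves the layered form. The lower-bound argument of (a), with $q^q\,\mathbb EX^q$ in place of $M$, now gives the claim. □
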